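# Certifying the Convergence of Ranking Measures for Web Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking model is evaluated on a benchmark with $n$ documents per query and then deployed on $N\gg n$ documents. This paper asks whether the benchmark can itself certify that the evaluation will carry over. Queries and documents are sampled independently, and the evaluator sees ranked lists of labels but no raw scores. A certifier must reject, under no further assumption, whenever the mean of some top-$k$ measure moves by more than $\varepsilon$ between sizes $n$ and $N$. It must accept whenever the relevance curves have smoothness $s$ at the top of the ranking. For fixed $k$, fixed $\varepsilon<1/2$ and $N=n^{1+\beta}$, we determine how many queries this takes as $n\to\infty$. (i) If $\beta<s$ and $\beta/(2s-2\beta)$ is not an integer, the number is $\Theta((N/n)^{4\ell+2})$ with $\ell=\lceil\beta/(2s-2\beta)\rceil$. The exponent thus climbs through $6,10,14,\dots$. (ii) If $s\le\beta<2s+1$, the number is superpolynomial and its logarithm is $n^{(\beta-s)/(1+s)+o(1)}$. (iii) If $\beta>2s+1$, no number suffices. The certifier uses correlations between top labels. By contrast, a method that uses only the means of discounted sums of gains must know them to precision $e^{-\Omega(N/n)}$, even to certify a random ranking.

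## 1. Introduction

Benchmarks for Web search contain far fewer documents per query than a deployed system must rank. He et al. (n.d.) asked whether a result obtained on such a benchmark reflects performance on the Web. They studied this question through the convergence of ranking measures as documents are added. They found that, for a single query, top-$k$ measures need not converge, while NDCG with a polynomial discount does. Wang et al. (2013) then showed that standard NDCG eventually orders any two models with distinct Hölder relevance curves in a consistent way.

These results do not tell an evaluator whether a given benchmark is already large enough. In practice one reports top-$k$ measures averaged over queries. Such averages converge when the model behaves regularly at the very top of its ranking. But the benchmark hardly samples that part of the ranking, so regularity there looks like an assumption that has to be taken on trust.

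Earlier work supports this impression. Krichene and Rendle (2020) showed that subsampling can reverse the order of two models. Meivar and Avidan (2026) extrapolate to large collections by fitting a parametric tail to raw scores, without a consistency guarantee. For best-of-$N$ selection, which is a top-1 measure, Fitas (2026) computed exactly the ambiguity left by the means at all sizes up to $n$. It is governed by $n^2/N$. For the related quantity pass@$N$, Zhang et al. (2026) proved that $m$ tasks with $n$ samples each allow uniformly consistent estimation exactly when $N=o(\min\{n^2,n\log m\})$. In that worst-case theory, extrapolating by a factor $t=N/n$ costs exponentially many tasks in $t$.

We show that regularity need not be taken on trust, because it can be verified from the benchmark. We ask for a test that is sound for every model and accepts every model of smoothness $s$. Let $N=n^{1+\beta}$. Apart from boundary values of $\beta$, one of three situations occurs.

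(1) For $\beta<s$, polynomially many queries suffice, and we find their number up to a constant factor. It is $t^6$ for $\beta<2s/3$, then $t^{10}$ up to $4s/5$, then $t^{14}$ up to $6s/7$, and so on. A bounded number of relevance judgments per query is enough.

(2) For $s\le\beta<2s+1$, certification is possible but takes superpolynomially many queries. We find the growth exponent of the logarithm of their number.

(3) For $\beta>2s+1$, certification is impossible with any number of queries.

The lower bounds hold for every procedure that reads the ranked lists of labels. We also show that discounted sums of gains are the wrong statistics for this task: their means can stay exponentially close to those of a random ranking on a model that has not converged. Once the certificate has been obtained, however, it serves all discount functions at once.

Several ingredients come from elsewhere. Requiring soundness everywhere and acceptance under an assumption follows testable learning (Rubinfeld and Vasilyan, 2023). Validating a fit by estimating the norm of its residual is familiar from adaptive confidence sets (Robins and van der Vaart, 2006). Hàn et al. (2020) showed that three-letter subsequence counts force a word to be uniform, with a cube-root error bound, and that piecewise polynomial word limits are finitely forcible. Our certificate applies that mechanism at the top of a ranking, with higher powers of the residual. The lower bounds use moment matching, as in Cai and Low (2011) and Zhang et al. (2026). The contribution here is the certification theorem with its matching bounds.

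Section 2 describes the model and Section 3 defines certified convergence. Section 4 contains the main results, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Ranking Measures

Labels take values in $\{0,\dots,L-1\}$, where $L\ge2$. A query is drawn at random. Given the query, labeled documents are drawn i.i.d., and the ranking model sorts them by score, breaking ties at random.

Let $U$ be the quantile of a document's score, counted from the top. It is uniform on $[0,1]$. The **relevance curve** of the query is $\eta=(\eta_y)_y$, where
$$\eta_y(u)=P(Y=y\mid U=u,\text{ query}).$$
The curve may vary arbitrarily between queries, and we call its law an **instance**. Every law on curves arises from some model, since documents may be identified with their quantiles. The instance determines the law of the ranked list of labels $(Y_{(1)},\dots,Y_{(n)})$ for every $n$. We write $U_{(1)}<\dots<U_{(n)}$ for the corresponding quantiles.

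We consider two classes of measures, both with values in $[0,1]$.

(1) A **top-$k$ measure** is any function of $(Y_{(1)},\dots,Y_{(k)})$. Examples are WTA (the relevance of the first document), Precision@$k$ and reciprocal rank truncated at $k$. NDCG@$k$ is included when its normalizer is held fixed. This agrees with the usual NDCG@$k$ on lists containing $k$ documents of the highest grade.

(2) An **additive measure** has the form $\sum_r G(Y_{(r)})D(r)$, with a gain function $G$ and a deterministic discount function $D$ that absorbs the normalization.

A **benchmark** consists of $m$ independent ranked lists of labels, each of length $n$ and each from a fresh query. The evaluator sees these lists and may randomize. It does not see raw scores.

## 3. Certified Convergence of Ranking Measures

Fix $k$ and assume $n>k$. Let $\pi_n$ be the law of the first $k$ labels in a list of length $n$, averaged over queries.

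**Definition 1.** *The drift of an instance between sizes $n$ and $N$ is*
$$\Delta(n,N)=\max_{n\le N'\le N}\mathrm{TV}(\pi_{N'},\pi_n).$$

Equivalently, $\Delta(n,N)$ is the largest change in the mean of any top-$k$ measure as the collection grows from $n$ to at most $N$ documents.

**Definition 2.** *Let $s>0$ and $\Lambda\ge1$. A curve is $(s,\Lambda)$-smooth if for every $y$ there is a polynomial $p_y$ of degree less than $s$, with coefficients at most $\Lambda$ in absolute value, such that*
$$|\eta_y(u)-p_y(u)|\le\Lambda u^s\qquad(0\le u\le1).$$
*An instance is smooth if its curve is almost surely $(s,\Lambda)$-smooth.*

This is a Hölder condition at the top of the ranking only. The polynomial may depend on the query.

**Definition 3.** *A certifier is a test on the benchmark with two properties.*

- *Soundness: on every instance with $\Delta(n,N)>\varepsilon$, it accepts with probability at most $1/3$.*
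- *Completeness: on every smooth instance, it accepts with probability at least $2/3$.*

*Let $m^*$ be the least number of queries for which a certifier exists, with $m^*=\infty$ if there is none.*

An example shows why certification is possible. Take binary labels and put $\theta(u)=\int_0^u(2\eta_1-1)$. Given $U_{(3)}$, the two best documents form an i.i.d. sample from $[0,U_{(3)}]$. Hence
$$P(Y_{(1)}=Y_{(2)})-\frac12=\frac12\,\mathbf E\left[\left(\frac{\theta(U_{(3)})}{U_{(3)}}\right)^2\right].$$
The right side vanishes for the **flat** curve $\eta_0=\eta_1=1/2$, which describes a random ranking. Now suppose the top $1/N$ fraction of the documents is entirely relevant. Then the right side is at least of order $(n/N)^3$, whatever happens lower down, because a square cannot be cancelled. About $(N/n)^6$ queries detect a difference of this size.

## 4. Main Results

**Theorem 4.** *Fix $k\ge1$, $L\ge2$, $\varepsilon\in(0,1/2)$, $s>0$, $\Lambda\ge1$ and $\beta>0$. Put*
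$$N=\lceil n^{1+\beta}\rceil,\qquad t=N/n,\qquad \beta_\ell=\frac{2\ell s}{2\ell+1}\quad(\ell\ge0).$$
*The following hold as $n\to\infty$.*

*(1) If $\beta_{\ell-1}<\beta<\beta_\ell$ for an integer $\ell\ge1$, then $m^*=\Theta(t^{4\ell+2})$. The upper bound is attained by a certifier that reads $O(1)$ labels per query.*

*(2) If $s\le\beta<2s+1$, then $m^*$ grows faster than every power of $n$, and*
$$\log m^*=n^{\frac{\beta-s}{1+s}+o(1)}.$$

*(3) If $\beta>2s+1$, then $m^*=\infty$ for all large $n$.*

Section 4.1 proves the upper bounds and Section 4.2 the lower bounds. Section 4.3 discusses discount functions. Constants $C,c>0$ may depend on fixed parameters, but not on $n$, on the instance, or on the scale $H$ introduced below.

### 4.1 Analysis of the Certifier

Let $d=\lceil s\rceil$ and fix an integer $\ell\ge1$. For an integer **scale** $H$ and $0\le x\le H$, define
$$F_y(x)=H\int_0^{x/H}\eta_y(u)\,du,\qquad \rho(dx)=(1-x/H)^H\,dx .$$
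Let $Q_y(x)=\sum_{a=1}^d c_{y,a}x^a$ be the projection of $F_y$ onto the span of $x,\dots,x^d$ in $L^2(\rho)$. The certificate consists of two quantities:
$$V_H=\sum_y\int(F_y-Q_y)^{2\ell}\,d\rho,\qquad W_H=\sum_y\sum_{a=2}^d c_{y,a}^2 .$$
The first measures how far the cumulative curve is from a polynomial. The second measures how far that polynomial is from a line.

As $H\to\infty$, the Gram matrix of $x,\dots,x^d$ tends to the positive definite matrix $((a+b)!)_{a,b}$. Its inverse is therefore bounded for all $H\ge H_0$, where $H_0\ge 2$ is a constant. We always assume $H\ge H_0$. Since $0\le F_y(x)\le x$, it follows that $|c_{y,a}|\le C$ for every curve.

We need three lemmas. In the first, $\pi^\eta_{N'}$ is the law of the first $k$ labels given the curve $\eta$.

**Lemma 5.** *There is $C_0=C_0(k,L,d,\ell)$ such that, for every curve and every $N'>k$,*
$$\sum_{y_1,\dots,y_k}\Big|\pi^\eta_{N'}(y_1,\dots,y_k)-\prod_{i=1}^k c_{y_i,1}\Big|\le C_0\Big(\frac{N'}H V_H^{1/(2\ell+1)}+W_H^{1/2}+\frac H{N'}\Big).$$

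**Lemma 6.** *Every $(s,\Lambda)$-smooth curve satisfies $V_H\le CH^{-2\ell s}$ and $W_H\le CH^{-2\min(s,1)}$.*

**Lemma 7.** *One ranked list of length $n$ yields estimators of $V_H$ and $W_H$ as follows.*

*(a) If $2\ell(H+2\ell d+1)\le n$, they are unbiased given $\eta$, are bounded by $C$ in absolute value, and read at most $C$ labels.*

*(b) Fix $B,\omega>0$. If $n$ is large and $H\le n^{2-\omega}$, they have bias at most $n^{-B}$ given $\eta$, and are bounded by $\exp(C(1+H/n)\log n)$ in absolute value.*

**Proof of the upper bounds in Theorem 4.** Let $\gamma\le1/(4\ell)$ be a small constant such that $1/\gamma$ is an integer. Consider sizes $N',N''\in[H/\gamma,N_+]$. Lemma 5, the triangle inequality and Jensen's inequality give
$$\mathrm{TV}(\pi_{N'},\pi_{N''})\le C_0\Big(\frac{N_+}H(\mathbf EV_H)^{1/(2\ell+1)}+(\mathbf EW_H)^{1/2}+\gamma\Big),\tag{1}$$
where the expectations are over queries.

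The **check** $(H,N_+)$ is defined as follows. Put $\tau=(\gamma H/N_+)^{2\ell+1}\le\gamma^2$. Average the estimators of Lemma 7 over the $m$ queries to get $\hat V$ and $\hat W$. The check passes if $\hat V\le\tau/2$ and $\hat W\le\gamma^2/2$. Call it *accurate* if $\hat V$ and $\hat W$ are within $\tau/4$ of $\mathbf EV_H$ and $\mathbf EW_H$. An accurate check has two properties.

- If it passes, then by (1) any two laws $\pi_{N'}$ with $N'\in[H/\gamma,N_+]$ are within $3C_0\gamma$ of each other.
- If the instance is smooth, $H$ is large and $H^{-2\ell s}=o(\tau)$, then it passes, by Lemma 6.

*Part (1).* Suppose $\beta<\beta_\ell$. Choose $\gamma\le\varepsilon/(3C_0)$, put $H=\lfloor\gamma n\rfloor$, and accept if the check $(H,N)$ passes. Here $\tau=\Theta(t^{-(2\ell+1)})$. By Lemma 7(a) and Chebyshev's inequality, $m=C\tau^{-2}=O(t^{4\ell+2})$ queries make the check accurate with probability at least $2/3$. This gives soundness. Completeness follows because $(2\ell+1)\beta<2\ell s$.

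*Part (2).* Choose $s'\in(0,s)$ with $\beta<2s'+1$, and then $\ell$ with $\beta_\ell>s'$. Put $H^*=\lceil N^{1/(1+s')}\rceil$, so that $n\le H^*\le n^{2-\omega}$ for some $\omega>0$ and all large $n$. Define
$$H_1=\lfloor\gamma n\rfloor,\qquad H_{i+1}=\min\{\lfloor\gamma H_i^{1+s'}\rfloor,H^*\},$$
and stop on reaching $H^*$. For large $n$ there are at most $I$ scales, where $I$ depends only on $s'$. The intervals $[H_i/\gamma,H_i^{1+s'}]$ cover $[n,N]$, and consecutive ones share the integer $H_{i+1}/\gamma$.

Take $\gamma\le\varepsilon/(3C_0I)$, and accept if all the checks $(H_i,H_i^{1+s'})$ pass. When all are accurate, acceptance implies $\Delta(n,N)\le\varepsilon$ by the triangle inequality. In that case smooth instances are also accepted, because $(2\ell+1)s'<2\ell s$.

All the thresholds are at least a fixed negative power of $n$. By Lemma 7(b) and Chebyshev's inequality, all checks are accurate with probability at least $2/3$ for some $m$ with
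$$\log m\le C\,n^{\frac{1+\beta}{1+s'}-1}\log n .$$
Letting $s'\uparrow s$ gives the upper bound. ■

**Remark.** Inequality (1) holds for every instance and every choice of $d$ and $\ell$. A wrong guess about smoothness can therefore make the certifier reject, but it cannot make it unsound.

### 4.2 Lower Bounds

All the lower bounds use labels $0$ and $1$ and a single family of curves. Fix $\kappa\in(0,1/4)$ with $3\kappa+e^{-1/(8\kappa)}<1/2-\varepsilon$. Fix an infinitely differentiable function $g$, compactly supported in $(0,1)$, such that
$$|g|\le1,\qquad g(1-x)=g(x),\qquad \int_0^1g=0,\qquad g=1\text{ on }[\kappa^2,1/8].$$
For $0<\lambda\le1$ and $|A|\le\lambda$, let $\eta^{A,\lambda}$ be the curve with
$$\eta_1(u)=\tfrac12\big(1+\sigma(u)\big),\qquad \sigma(u)=\frac A\lambda\,g\Big(\frac u\lambda\Big).$$
Choose $c_g\in(0,1)$ with $c_g|g(x)|\le x^s$. If $|A|\le c_g\lambda^{1+s}$, then $|\sigma(u)|\le u^s$, so the curve is smooth.

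Put $\delta=1/(\kappa N)$ and call $\eta^{\delta,\delta}$ the **spike**. Under the spike, the mean of WTA at size $N$ is at least
$$P(\kappa^2\delta\le U_{(1)}\le\delta/8)\ge1-\kappa-e^{-1/(8\kappa)}.$$
At size $n$ it is at most $1/2+n\delta=1/2+o(1)$. Consequently, for large $n$,
$$\text{any instance giving the spike weight at least }1-\kappa\text{ has }\Delta(n,N)>\varepsilon.\tag{2}$$

The next lemma shows that the law of a list depends polynomially on $(A,\lambda)$.

**Lemma 8.** *Let $\lambda\le h\le1$. Under $\eta^{A,\lambda}$, condition on exactly $q$ documents having quantile at most $h$. The ranked list then has density $R_q\in[0,2^q]$ with respect to the uniform law on $\{0,1\}^n$, where*
$$R_q=1+\sum_{\substack{j\ge1,\ i\ge1\\ i+j\le q}}b_{qji}\,(A/h)^j(\lambda/h)^i .$$
*The coefficients depend only on $g,q,j,i$ and the first $q$ labels. Moreover, $b_{qj1}=0$ for odd $j$.*

The unconditional density is $\sum_qw_qR_q$, where $w_q=P(\mathrm{Bin}(n,h)=q)$.

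**Proof of the lower bounds in Theorem 4.** In each case we construct a smooth instance $\mathcal P_0$ and an instance $\mathcal P_1$ covered by (2). A certifier must separate their benchmarks by at least $1/3$ in total variation. We write $[\eta]$ for the point mass at a curve $\eta$.

*Polynomial bounds.* We show that
$$\beta>\beta_{\ell-1}\quad\Longrightarrow\quad m^*\ge c\,t^{4\ell+2}.\tag{3}$$
This gives the lower bound in part (1). It also gives the superpolynomial growth in part (2), where (3) applies to every $\ell$.

Let $\omega\in(0,\beta)$ be a small constant. Put $h=n^{-1-\omega}$ and $a=c_g(h/2)^{1+s}$. Fix an integer $J\ge2\ell+1$ with $\omega(J+1)\ge(2\ell+1)\beta$.

Take $J+1$ equally spaced nodes in each of $[-a,a]$ and $[h/2,h]$. Inverting a Vandermonde matrix gives signed measures $\zeta'$ and $\zeta''$ on these nodes such that, for $0\le i,j\le J$,
$$\int A^j\,d\zeta'=\delta^j\,\mathbf 1\{1\le j\le2\ell-2\},\qquad \int\lambda^i\,d\zeta''=\delta^i\,\mathbf 1\{i\ge1\}.$$
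After rescaling by $a$ and $h$, the matrices do not depend on $n$. As $\delta<h$ for large $n$, the total masses satisfy
$$\|\zeta'\|\le C\sum_{j=1}^{2\ell-2}(\delta/a)^j,\qquad\|\zeta''\|\le C\delta/h .$$
Let $\zeta=\zeta'\otimes\zeta''$, regarded as a signed measure on the curves $\eta^{A,\lambda}$. All curves in its support are smooth, and
$$\|\zeta\|\le C\sum_{j=1}^{2\ell-2}n^{\,js-(j+1)\beta+\omega(1+j(1+s))}.$$
Since $\beta>\beta_{\ell-1}$, we have $js<(j+1)\beta$ for every $j\le2\ell-2$. We can therefore choose $\omega$ so small that $\|\zeta\|\to0$. For $\ell=1$ we simply have $\zeta=0$.

Write $\zeta=\zeta^+-\zeta^-$ and $Z=1+\|\zeta\|$. Define
$$\mathcal P_0=\frac{\zeta^++(1+\|\zeta^-\|)[\mathrm{flat}]}Z,\qquad \mathcal P_1=\frac{[\mathrm{spike}]+\zeta^-+\|\zeta^+\|[\mathrm{flat}]}Z .$$
Then $\mathcal P_0$ is smooth, and (2) applies to $\mathcal P_1$ for large $n$. For $q\le J$, Lemma 8 and the choice of $\zeta$ give
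$$\mathbf E_{\mathcal P_1}R_q-\mathbf E_{\mathcal P_0}R_q=\frac1Z\sum_{\substack{j\ge2\ell-1,\ i\ge1\\ i+j\le q}}b_{qji}\,(\delta/h)^{i+j}.$$
The term $(j,i)=(2\ell-1,1)$ vanishes, so only terms with $i+j\ge2\ell+1$ remain. The difference is thus zero for $q\le2\ell$, and at most $C(\delta/h)^{2\ell+1}$ in absolute value for $2\ell<q\le J$.

Let $f_0,f_1$ be the densities of one list under the two instances. Since $w_q\le(nh)^q$,
$$|f_1-f_0|\le C(n\delta)^{2\ell+1}+\sum_{q>J}(2nh)^q\le C\,t^{-(2\ell+1)} .$$
Also $f_0\ge w_0\ge1-nh\ge1/2$. The $\chi^2$-divergence of one list is therefore at most $Ct^{-(4\ell+2)}$, and the Kullback–Leibler divergence of $m$ lists is at most $Cmt^{-(4\ell+2)}$. Pinsker's inequality proves (3).

*Exponential bounds and impossibility.* Let $K\ge1$ be an integer and let $h\le1$. Put $\lambda_*=c_\kappa h/K^2$, where $c_\kappa\in(0,1/2]$ satisfies $\cosh\sqrt{8c_\kappa}\le1+2\kappa$. Suppose that
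$$\delta\le c_g\lambda_*^{1+s}.\tag{4}$$

Let $\lambda_0,\dots,\lambda_K$ be the extremal points of the Chebyshev polynomial $T_K$, transferred to $[\lambda_*,h]$. Let $\alpha_0,\dots,\alpha_K$ be the values at $\delta$ of the corresponding Lagrange basis polynomials. Then $p(\delta)=\sum_i\alpha_ip(\lambda_i)$ for every polynomial $p$ of degree at most $K$. Because $\delta<\lambda_*$, the $\alpha_i$ alternate in sign. Hence
$$\sum_i|\alpha_i|=T_K\Big(1+\frac{2(\lambda_*-\delta)}{h-\lambda_*}\Big)\le T_K\Big(1+\frac{4c_\kappa}{K^2}\Big)\le\cosh\sqrt{8c_\kappa}\le1+2\kappa .$$
As $\sum_i\alpha_i=1$, the negative parts satisfy $\sum_i\alpha_i^-\le\kappa$. With $Z=1+\sum_i\alpha_i^-$, define
$$\mathcal P_0=\frac1Z\sum_i\alpha_i^+[\eta^{\delta,\lambda_i}],\qquad \mathcal P_1=\frac1Z\Big([\mathrm{spike}]+\sum_i\alpha_i^-[\eta^{\delta,\lambda_i}]\Big).$$
By (4), $\mathcal P_0$ is smooth, and (2) applies to $\mathcal P_1$.

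For $A=\delta$ and $q\le K$, the density $R_q$ is a polynomial in $\lambda$ of degree at most $K$. Its two averages therefore agree. So the laws of one list differ in total variation by at most $P(\mathrm{Bin}(n,h)>K)$.

If $\beta>2s+1$, take $h=1$ and $K=n$. Then (4) holds for large $n$, and the two laws are identical. This proves part (3).

If $s<\beta<2s+1$, take $K=\lfloor cN^{1/(1+s)}/n\rfloor$ and $h=K/(e^2n)$. For large $n$ we have $1\le K\le n$, and (4) holds when $c$ is small enough. Moreover,
$$P(\mathrm{Bin}(n,h)\ge K)\le(enh/K)^K=e^{-K}.$$
Thus $m^*\ge e^K/3$, which is the remaining lower bound in part (2). For $\beta=s$, that bound already follows from (3). ■

**Remark.** The same lower bounds apply to model selection. In both constructions the mean of WTA at size $N$ is $1/2+o(1)$ under $\mathcal P_0$. Under $\mathcal P_1$ it is as close to $1$ as we wish, for small $\kappa$. Every curve used has $\int\eta_1=1/2$. We can therefore add a second model with curve $\eta_1(u)=3/4-u/2$, whose scores are independent of everything else given the labels. Its rankings carry no information about the instance. At size $N$ it is the better model under $\mathcal P_0$ and the worse one under $\mathcal P_1$. Deciding which model is better thus requires separating the same pair of instances.

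### 4.3 Results for Discount Functions

A natural way to judge convergence is to plot the mean of a measure against the list size. For additive measures this cannot replace the certificate, whichever discounts are used. The case of exact equality in the next theorem is essentially the construction of Fitas (2026), and we localize it to the top of the ranking.

**Theorem 9.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds whenever $N/n$ is large enough. There is a curve with $\Delta(n,N)>\varepsilon$ under which every additive measure, at every list size up to $n$, has mean within $e^{-\lfloor cN/n\rfloor}$ of its mean under the flat curve. If $N\ge n^2/c$, the means are equal.*

**Proof.** Let $\eta_1=(1+\sigma)/2$, where $\sigma(u)=\operatorname{sign}\sin(K\phi)$ for $u=h\sin^2(\phi/2)$ with $0\le\phi\le\pi$, and $\sigma(u)=0$ for $u>h$.

The sine series of $\operatorname{sign}\sin(K\phi)$ contains only the frequencies $K,3K,\dots$. On the other hand, $u^i\,du/d\phi$ is a sine polynomial of degree $i+1$. Hence $\sigma$ is orthogonal to all polynomials of degree at most $K-2$.

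Given that $q<K$ documents lie in $[0,h]$, each of their ordered quantiles has a polynomial density of degree $q-1$. Each label is then marginally a fair coin. So the mean of an additive measure differs from its flat value by at most $P(\mathrm{Bin}(n,h)\ge K)$. Also $\sigma=1$ on $(0,h/K^2)$, so WTA at size $N$ has mean at least $1-e^{-Nh/K^2}$.

If $N<n^2/c$, take $K=\lfloor cN/n\rfloor$ and $h=K/(e^2n)$. The binomial tail is then at most $e^{-K}$. Otherwise take $K=n+1$ and $h=1$, so that the tail is zero. In both cases $Nh/K^2\ge1/(e^2c)$, while WTA at size $n$ has mean at most $1/2+e^{-K}$. For small $c$ and large $N/n$, the drift exceeds $\varepsilon$. ■

In the other direction, small drift lets the benchmark predict additive measures with any nonincreasing discount. Fix a gain function with values in $[0,1]$. Let $a(r,N)$ be the expected average gain of the first $r$ documents in a list of length $N$.

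**Proposition 10.** *Put $j(r)=r$ for $r\le k$, and $j(r)=\max\{k,\lceil rn/N\rceil\}$ for $r>k$. For every instance and every $r\le N$,*
$$|a(r,N)-a(j(r),n)|\le\Delta(n,N)+5/\sqrt k .$$

**Proof.** The case $r\le k$ follows from Definition 1.

Let $\varphi(v)$ be the expected gain of a document with quantile uniform on $[0,v]$. Then $|v\varphi'(v)|\le1$ almost everywhere, and $a(r,N)=\mathbf E\varphi(U_{(r+1)})$, with $U_{(N+1)}=1$. The variable $-\log U_{(r+1)}$ has mean $\sum_{i=r+1}^N1/i$ and variance at most $1/r$. Hence
$$|a(r,N)-\varphi(r/N)|\le2/\sqrt r .$$

Now let $r>k$. If $rn/N\ge k$, then $j(r)/n$ and $r/N$ agree within a factor $1+1/k$, and the claim follows. Otherwise $j(r)=k$, and $N'=\lceil kN/r\rceil$ lies in $[n,N]$. The same estimate gives $|a(r,N)-a(k,N')|\le5/\sqrt k$. Finally, $|a(k,N')-a(k,n)|\le\Delta(n,N)$. ■

Let $D$ be a nonnegative, nonincreasing discount with $\sum_{r\le N}D(r)=1$, and put $D(N+1)=0$. The mean of its additive measure is the convex combination of the $a(r,N)$ with weights $r(D(r)-D(r+1))$. Replacing each $a(r,N)$ by $a(j(r),n)$ gives a quantity that can be estimated on the benchmark. If $\Delta(n,N)\le\varepsilon$, its error is at most $\varepsilon+5/\sqrt k$, simultaneously for all such $D$.

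### 4.4 Summary

A departure from regularity in the top $1/N$ fraction of a ranking can be hidden from the means of additive measures. It leaves a trace of size $t^{-(2\ell+1)}$ in the $2\ell$-th power of the residual. A smooth curve leaves a trace of size at most about $n^{-2\ell s}$. The best certifier uses the smallest $\ell$ for which the first trace exceeds the second, and the lower bound shows that all lower powers can be masked. This is why the exponent moves in steps, and why polynomial certification ends at $N=n^{1+s}$.

## 5. Conclusion and Future Work

A small benchmark can certify that its top-$k$ results remain valid on a polynomially larger collection, without assuming that the model is regular. We have determined the number of queries that this requires for smooth relevance curves.

The results are asymptotic, and the constants are not optimized. The total number $mn$ of ranked documents exceeds $N$, so the certificate is meant for settings where longer lists are unavailable. At $\beta=\beta_\ell$ our bounds leave $m^*$ between the orders $t^{4\ell+2}$ and $t^{4\ell+6}$, and we do not settle $\beta=2s+1$. Other open questions are the sharp dependence on $k$ and $\varepsilon$, and benchmarks in which all queries share one document collection.

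## References

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. arXiv:2608.21496, 2026.

H. Hàn, M. Kiwi, and M. Pavez-Signé. Quasi-random words and limits of word sequences. arXiv:2003.03664, 2020.

D. He, L. Wang, W. Chen, and T.-Y. Liu. Convergence analysis of ranking measures for Web search. Manuscript, n.d.

W. Krichene and S. Rendle. On sampled metrics for item recommendation. In *KDD*, 2020.

B. Meivar and S. Avidan. Web scale on a budget: Tail-aware retrieval evaluation. arXiv:2610.17986, 2026.

D. J. Newman and T. J. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 14:451–455, 1976.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1):229–253, 2006.

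R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In *STOC*, 2023.

Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. A theoretical analysis of NDCG type ranking measures. In *COLT*, 2013.

J. Zhang, X. Wen, and Y. Chen. Statistical limits and adaptive estimation of pass@N. arXiv:2612.08876, 2026.

## Appendix

### A. Proof of Lemma 5

The residual $F_y-Q_y$ vanishes at $0$ and is $C$-Lipschitz on $[0,1]$. Let $z$ be its largest absolute value on that interval. Its absolute value is then at least $z/2$ on a subinterval of length $z/(2C)$. The density of $\rho$ is at least $1/4$ on $[0,1]$, so $z^{2\ell+1}\le CV_H$.

Put $E_y(x)=F_y(x)-c_{y,1}x$. For $0<v\le1$ it follows that
$$\max_{[0,v]}|E_y|\le CV_H^{1/(2\ell+1)}+CW_H^{1/2}v.\tag{5}$$

In a list of length $N'$, condition on $v=HU_{(k+1)}$. The probability that the first $k$ labels are $y_1,\dots,y_k$ is
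$$\frac{k!}{v^k}\int_{0<x_1<\dots<x_k<v}\ \prod_{i=1}^k\eta_{y_i}(x_i/H)\,dx .$$
Replace the factors by the constants $c_{y_i,1}$, one at a time. At step $i$, integrate first over $x_i$. This produces $E_{y_i}(x_{i+1})-E_{y_i}(x_{i-1})$, where $x_0=0$ and $x_{k+1}=v$. The other factors are bounded, and their variables range over a set of volume $v^{k-1}/(k-1)!$.

The conditional probability therefore differs from $\prod_ic_{y_i,1}$ by at most $Cv^{-1}\max_y\max_{[0,v]}|E_y|$. Use (5) when $v\le1$, and the trivial bound $C$ when $v>1$.

Since $U_{(k+1)}$ has the $\mathrm{Beta}(k+1,N'-k)$ law,
$$\mathbf E[1/v]=\frac{N'}{kH},\qquad P(v>1)\le\mathbf Ev\le\frac{(k+1)H}{N'} .$$
Averaging over $v$ and summing over the $L^k$ label patterns proves the lemma. ■

### B. Proof of Lemma 6

Write $p_y(u)=\sum_{a=1}^dp_{y,a-1}u^{a-1}$. Then
$$F_y(x)=\sum_{a=1}^d\frac{p_{y,a-1}}a H^{1-a}x^a+e_y(x),\qquad|e_y(x)|\le\Lambda H^{-s}x^{1+s}.$$
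The projection preserves the polynomial part. The density of $\rho$ is at most $e^{-x}$ and the inverse Gram matrix is bounded, so the projection of $e_y$ has coefficients $O(H^{-s})$. Hence
$$|F_y(x)-Q_y(x)|\le CH^{-s}(1+x)^{d+1},\qquad |c_{y,a}|\le C(H^{-1}+H^{-s})\quad(a\ge2).$$
Both claims follow. ■

### C. Proof of Lemma 7

Put $\mu^y_{ij}=\int x^iF_y^j\,d\rho$, so that $0\le\mu^y_{ij}\le(i+j)!$. Each $c_{y,a}$ is a linear combination of $\mu^y_{11},\dots,\mu^y_{d1}$ with known, bounded coefficients. Expanding the powers shows that $V_H$ and $W_H$ are polynomials, with known and bounded coefficients, in the $\mu^y_{ij}$ with $j\ge1$ and $i+j\le2\ell d$. Each monomial has at most $2\ell$ factors.

Assign the indices $1,\dots,n$ to the positions of the ranked list uniformly at random. This reproduces the joint law of the list and the original sampling order. Disjoint sets of indices then give ranked lists that are independent given $\eta$. Form $2\ell$ blocks of size $\lfloor n/(2\ell)\rfloor$, and estimate the factors of each monomial from different blocks. It remains to estimate one $\mu^y_{ij}$ from one block.

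Put $r=i+j$ and $\Phi(u)=\int_0^u\eta_y$, and define
$$I(\nu)=\int_0^1u^i\,\Phi(u)^j(1-u)^\nu\,du,\qquad\text{so that}\qquad\mu^y_{ij}=H^{r+1}I(H).$$
In a sublist of length $\nu+r+1$, let $S$ count the labels equal to $y$ among the first $r$ positions. Given $U_{(r+1)}=u$, the variable $S$ is $\mathrm{Bin}(r,\Phi(u)/u)$. Moreover, $U_{(r+1)}$ is $\mathrm{Beta}(r+1,\nu+1)$. Therefore
$$\hat I(\nu)=\frac{r!\,\nu!}{(r+\nu+1)!}\binom Sj\Big/\binom rj\ \in[0,1]$$
is unbiased for $I(\nu)$. It can be computed whenever $\nu\le n':=\lfloor n/(2\ell)\rfloor-2\ell d-1$.

(a) Here $H\le n'$. The estimator $H^{r+1}\hat I(H)$ is unbiased, lies in $[0,r!]$ and reads $r$ labels. Only boundedly many such estimators are needed.

(b) By (a), we may assume $H>n'$. For a large constant $b$, put
$$K=\lceil b(H/n')\log n\rceil,\qquad\nu_0=\lfloor n'/(K+1)\rfloor .$$
For large $n$ we have $K+1\le n'$, and so $\nu_0\ge n'/(4K)$. Write $H=p\nu_0+\nu_1$ with $0\le\nu_1<\nu_0$.

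We use the classical approximation of monomials (Newman and Rivlin, 1976). If $X$ is a sum of $p$ independent random signs, then $z^p=\mathbf E\,T_{|X|}(z)$, as one sees by putting $z=\cos\phi$. Discard the terms with $|X|>K$. What remains is a polynomial of degree at most $K$ whose coefficients have absolute sum at most $3^K$. By Hoeffding's inequality, its error on $[0,1]$ is at most
$$2e^{-K^2/(2p)}\le2e^{-Kn'/(8H)}\le2n^{-b/8}.$$

Substitute $z=(1-u)^{\nu_0}$ and multiply by $(1-u)^{\nu_1}$. This approximates $I(H)$, within $2n^{-b/8}$, by a linear combination of values $I(\nu)$ with $\nu\le(K+1)\nu_0\le n'$. We obtain an estimator of $\mu^y_{ij}$ with bias at most $2H^{r+1}n^{-b/8}$ and absolute value at most $H^{r+1}3^K$.

The true moments are bounded and the blocks are independent given $\eta$. For large $b$, the resulting estimators of $V_H$ and $W_H$ therefore have bias at most $n^{-B}$. Their absolute values are at most $\exp(C(1+H/n)\log n)$. ■

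### D. Proof of Lemma 8

Put $\xi_r=2y_r-1$. Labels of documents with quantile above $h$ are independent fair coins. Hence
$$R_q=q!\int_{0<v_1<\dots<v_q<1}\ \prod_{r=1}^q\big(1+\xi_r\,\sigma(hv_r)\big)\,dv\ \in[0,2^q].$$
Expand the product and consider a term with $j\ge1$ factors of $\sigma$. Integrating out the other $q-j$ variables leaves a polynomial of total degree at most $q-j$ in the remaining ones. By a change of variables, a monomial with exponents $i_1,\dots,i_j$ of sum $i$ contributes a multiple of
$$(A/h)^j(\lambda/h)^i\int_{0<x_1<\dots<x_j<1}\ \prod_{l=1}^jg(x_l)\,x_l^{i_l}\,dx .$$

Let $\theta(x)=\int_0^xg$. Then $\theta(1)=0$ and $\theta(1-x)=-\theta(x)$. For $i=0$ the integral equals $\theta(1)^j/j!=0$. For $i=1$, with $i_l=1$, it equals
$$\int_0^1x\,g(x)\,\frac{\theta(x)^{l-1}}{(l-1)!}\,\frac{(-\theta(x))^{j-l}}{(j-l)!}\,dx .$$
Integration by parts shows that this is a multiple of $\int_0^1\theta^j$, which vanishes for odd $j$. ■
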